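\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{{\em Quantum Maxallent}: Universality of Two States and Incompleteness of Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For classical distributions, the $f$-divergences describe the possible transitions with a given equilibrium, and their conditional minimizers are the minima of the Markov order. We show why this picture fails for finite quantum systems with a positive definite equilibrium. Any finite family of quantum states can be {\em encoded in one state and its equilibrium}. The encoding preserves the set of channels that perform a transition, and its error estimate depends only on the size of the family. We deduce that there is an absolute constant $\varepsilon_0>0$ with the following property. Fix $k$, take all entropies that are monotonic under $k$-positive maps (for $k=2$ these include the standard quantum divergences), and add any finite list of other convex divergences. Then, in some dimension, all of them permit a single-copy transition that no equilibrium-preserving channel performs with error below $\varepsilon_0$. We also prove that quantum Markov processes with and without KMS detailed balance have the same closed cones of velocities at all positive states if and only if the system is a qubit or the equilibrium is uniform. An example in dimension 24 separates the corresponding orders from each other and from the order of all divergences.
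\end{abstract}

\end{frontmatter}

\section{Introduction}

The comparison of distributions by their disorder is older than information theory. Hardy, Littlewood and P\'olya \cite{HLP} proved that a distribution can be mixed into another one exactly when every convex sum decreases. Blackwell \cite{Blackwell} developed this idea into the comparison of statistical experiments, and Ruch, Schranner and Seligman \cite{Ruch} brought it into thermodynamics. For experiments with many hypotheses, the comparison needs convex functions of many variables. Two hypotheses are much simpler, and thermodynamics has just two: the state $P$ and the equilibrium $P^*$. A stochastic matrix that preserves $P^*$ and sends $P$ to $P'$ exists if and only if no $f$-divergence $\sum_i p_i^*h(p_i/p_i^*)$ increases, where $h$ is a convex function of {\em one} variable.

Gorban's Maxallent \cite{Gorban} rests on this simplicity. If there is no reason to prefer one entropy, then one uses them all. The resulting set of conditional minimizers coincides with the set of minima of the Markov order, and processes with detailed balance already generate this order.

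The search for a quantum counterpart began with Alberti and Uhlmann \cite{AU}, who solved the problem for a qubit. Their criterion fails in higher dimensions \cite{CJW}, even for positive maps \cite{Matsumoto}. Positive and completely positive maps also give different equivalences of pairs of states \cite{vLW}. Complete families of monotones are known, but they are indexed by arbitrary quantum decision problems \cite{Buscemi,Gour}. It is also known that finite lists of continuous faithful monotones cannot decide {\em exact} transitions in many resource theories \cite{Datta}. These results leave room for two hopes. The large stock of quantum entropies might be complete when taken together. Failing that, a short list might suffice for any fixed accuracy. We show that both hopes are false. The reason is that, in quantum theory, two hypotheses are as complicated as many.

All systems below are finite-dimensional. We consider one copy of a system, without catalysts. A {\em state} is a density matrix, a {\em positive state} is a positive definite one, and the equilibrium $\sigma$ is always positive.

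\subsection{Quantum Maxallent, approach \#1: the entropies}

A linear map $\Phi$ of matrices is {\em $k$-positive} if $\id_k\otimes\Phi$ preserves positivity. A {\em channel} is a trace-preserving map that is $k$-positive for all $k$. The trace norm, the Hilbert--Schmidt norm and the operator norm are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$.

\begin{definition}
Let $H(\rho\|\sigma)$ be a real function of two positive states of the same, arbitrary, size. It is a {\em divergence} if it is convex in $\rho$ and
\begin{equation}\label{DPI}
H(\Phi\rho\|\Phi\sigma)\le H(\rho\|\sigma)
\end{equation}
for all channels for which the left side is defined. It is {\em $k$-monotonic} if (\ref{DPI}) holds for all such $k$-positive trace-preserving maps.
\end{definition}

The usual quantum entropies are 2-monotonic (Appendix~A). The class of {\em all} divergences is complete for a tautological reason. For each pair $(\rho,\sigma)$ it contains the distance to the attainable set,
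\begin{equation}\label{deficiency}
\boxed{H_{\rho,\sigma}(\omega\|\nu)=\min\{\|\omega-\Phi\rho\|_1 \mid \Phi \mbox{ is a channel, } \Phi\sigma=\nu\}.}
\end{equation}
The real question is which smaller classes suffice.

For classical distributions with $\frac12\le p_i/p_i^*\le2$, finitely many $f$-divergences guarantee a transition with any prescribed error, in all dimensions at once. One takes $h(x)=(x-\lambda)_+$ with $\lambda$ on a fine grid and applies the deficiency theorem for two hypotheses \cite{Torgersen}. Theorem~\ref{Th:incomplete} shows that, under the same bounds, no finite list of quantum divergences guarantees an error below a certain absolute constant. This remains true when all $k$-monotonic functions are added to the list.

\subsection{Quantum Maxallent, approach \#2: the Markov order}

A quantum Markov process with equilibrium $\sigma$ has a generator \cite{GKS,Lindblad}
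\begin{equation}\label{GKSL}
\cL\rho=-i[B,\rho]+\sum_a\Big(L_a\rho L_a^*-\tfrac12\{L_a^*L_a,\rho\}\Big),\qquad B=B^*,\qquad \cL\sigma=0 .
\end{equation}
The $L_a$ are its {\em jump operators}. We call a generator {\em symmetric} if it is self-adjoint for the scalar product $\Tr(a^*\sigma^{-1/2}b\,\sigma^{-1/2})$. It satisfies {\em detailed balance} if it is the sum of a symmetric generator and a term $-i[B,\cdot]$ with $[B,\sigma]=0$. This is the Kubo--Martin--Schwinger (KMS) version of detailed balance \cite{FU}. It includes the Davies generators of weak coupling to a heat bath.

\begin{definition}
We write $\rho\succ_\sigma\rho'$ (the {\em Markov order}) if $\rho'=\Phi\rho$ for a limit $\Phi$ of finite products of maps $e^{\cL}$, with $\cL$ of the form (\ref{GKSL}). We write $\rho\succ^{\rm db}_\sigma\rho'$ if generators with detailed balance suffice. The closures of the corresponding cones of velocities $\{\cL\rho\}$ are $\mathbf{Q}(\rho,\sigma)$ and $\mathbf{Q}^{\rm db}(\rho,\sigma)$.
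\end{definition}

The classical cones coincide at every point. This is Gorban's second decomposition theorem \cite{Gorban,GGJ,GorbanLocal}. The classical Markov order has a finite description \cite{LK}. For a qubit, and for the uniform equilibrium, quantum Markov processes attain everything that channels attain \cite{KL}. Theorem~\ref{Th:cones} shows that these two cases are exactly the ones in which the closed quantum cones coincide.

\subsection{Main tool: the encoding theorem}

The encoding theorem (Theorem~\ref{Th:encoding}) attaches an $r$-level register to the system. The register is prepared so that no equilibrium-preserving channel can increase the mean of one observable $X$. Every channel that disturbs the register decreases this mean by an amount {\em quadratic} in the disturbance. We then write $r$ matrices into the blocks that commute with $X$. Their influence on the mean of $X$ is also quadratic, and so a small enough inscription keeps the inequality. Conservation of a single moment then forces a channel to act identically on all the blocks.

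Several related ideas are known. Arveson's boundary theorem says that a unital completely positive map fixing an irreducible matrix is the identity \cite{Arveson}. Matrix amplification is used to compress the generators of an algebra into a small rigid operator system \cite{Harris}. A few states can certify a {\em unitary} channel \cite{Reich}. One joint state determines an arbitrary channel if the ancilla is {\em assumed} to be untouched \cite{DAriano}. Here the channel may be irreversible, and the transition itself certifies that the ancilla is untouched. The sum of squares in the proof is the Schwarz inequality behind the monotonic metrics of Petz \cite{PetzMetric}.

\section{Encoding of a family of states in one state}

By {\em data} on $\C^m$ we mean a positive state $\tau$ and traceless Hermitian matrices $\delta_1,\dots,\delta_r$. The data are {\em admissible} if $-\tau\le\delta_j\le\tau$ for all $j$. Given states $\sigma_0,\rho_0$ on $\C^r$ and $\eta>0$, the {\em code} of the data is the pair
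\begin{equation}\label{code}
\boxed{\sigma=\sigma_0\otimes\tau,\qquad \rho=\rho_0\otimes\tau+\eta\sum_{j=1}^r\kb{j}{j}\otimes\delta_j .}
\end{equation}

\begin{theorem}[The encoding theorem]\label{Th:encoding}
For every $r\ge2$ there are positive states $\sigma_0\ne\rho_0$ on $\C^r$ and constants $\eta,C>0$, which depend on $r$ only, with the following properties. The code $(\rho,\sigma)$ of any admissible data $(\tau,\delta_j)$ on $\C^m$ is a pair of states with $\frac12\sigma\le\rho\le2\sigma$. Let a pair of states $(\rho',\sigma')$ be the code of data $(\tau',\delta'_j)$ on $\C^{m'}$, and let $\Phi$ be a channel with $\Phi\sigma=\sigma'$. Then:
\begin{enumerate}
\item[(a)] $\Phi\rho=\rho'$ if and only if $\Phi=\id_r\otimes\Lambda$, where $\Lambda$ is a channel with $\Lambda\tau=\tau'$ and $\Lambda\delta_j=\delta'_j$ for all $j$;
\item[(b)] there is always a channel $\Lambda$ with $\Lambda\tau=\tau'$ and
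\begin{equation}\label{robust}
\boxed{\max_j\|\Lambda\delta_j-\delta_j'\|_1\le C\,\|\Phi\rho-\rho'\|_1^{1/2}.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
{\em The register.} Let $X={\rm diag}(x_1,\dots,x_r)$ with distinct $x_j\in[-1,1]$ and $\sum_jx_j=0$. Let $P$ be the orthogonal projector on $(1,\dots,1)$ and $Q=1-P$. Then $PXP=0$. Put
$$\sigma_0=\frac{1+P}{r+1},\qquad A=5\,QXP+4\,PXQ+\tfrac92\,QXQ .$$
We have $A+A^*=9X$ and $A-A^*=[X,P]$. The matrix
$$D=A\sigma_0+2\sigma_0A=\frac{20\,(QXP+PXQ)+\frac{27}{2}\,QXQ}{r+1}$$
is Hermitian, traceless and non-zero.

A matrix that commutes with $A$ and $A^*$ commutes with $X$ and is therefore diagonal. It also commutes with $[X,P]$, whose off-diagonal entries $(x_i-x_j)/r$ do not vanish. Hence it is scalar. So there is $c>0$ such that
\begin{equation}\label{coercive}
\|[A,N]\sigma_0^{1/2}\|_2^2+2\|[A^*,N]\sigma_0^{1/2}\|_2^2\ge 9c\,\|N\|_2^2
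\end{equation}
for all traceless $r\times r$ matrices $N$. Choose $\beta,\eta>0$ with
$$3\eta\le\beta c,\qquad \beta\|D\|+\eta\le\frac1{2(r+1)},$$
and put $\rho_0=\sigma_0+\beta D$. Since $\sigma_0\ge1/(r+1)$, admissible data give $\frac12\sigma\le\rho\le\frac32\sigma$.

{\em The cost of disturbing the register.} From now on $A$ and $X$ also denote $A\otimes1$ and $X\otimes1$, on the input or the output space. We write $T=1\otimes\tau^{1/2}$. Let $\Phi a=\sum_iK_iaK_i^*$ with $\sum_iK_i^*K_i=1$. Decompose
$$K_i=1\otimes F_i+N_i ,$$
where $N_i$ has zero partial trace over $\C^r$. The disturbance is $\gamma=\sum_i\|N_iT\|_2^2$.

The states $\sigma$ and $\Phi\sigma$ have the same marginal $\sigma_0$. Expansion of the squares therefore gives
\begin{align*}
\sum_i\|[A,K_i]\sigma^{1/2}\|_2^2&=2\,{\rm Re}\big(\Tr A^*A\sigma-\Tr A^*\Phi(A\sigma)\big),\\
\sum_i\|[A^*,K_i]\sigma^{1/2}\|_2^2&=2\,{\rm Re}\big(\Tr A^*\sigma A-\Tr A^*\Phi(\sigma A)\big).
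\end{align*}
Add the first identity to twice the second. The right side becomes $9\,(\Tr XD-\Tr X\Phi(D\otimes\tau))$. On the left we may replace $K_i$ by $N_i$. The entries of $N_iT$ with respect to the second tensor factor are traceless $r\times r$ matrices, and we apply (\ref{coercive}) to each of them. Thus
\begin{equation}\label{loss}
\Tr XD-\Tr X\Phi(D\otimes\tau)\ge c\gamma .
\end{equation}

{\em The influence of the data.} Let $Z=\sum_j\kb{j}{j}\otimes\delta_j$. Then $[X,Z]=0$ and $\Tr XZ=0$. By admissibility, $Z=TYT$ with $\|Y\|\le1$. We have
$$\Tr X\Phi Z=\sum_i\Tr ZK_i^*[X,K_i]=\sum_i\Tr Z(1\otimes F_i^*)[X,N_i]+\sum_i\Tr ZN_i^*[X,N_i].$$
The first sum on the right vanishes by cyclicity of the trace, because $XZ(1\otimes F_i^*)=Z(1\otimes F_i^*)X$. The second sum is at most $2\gamma$ in absolute value.

Put $\varepsilon=\|\Phi\rho-\rho'\|_1$. Both codes have the same mean of $X$, namely $\Tr X\rho_0$. Together with (\ref{loss}), this gives
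\begin{equation}\label{key}
\varepsilon\ge\Tr X\rho-\Tr X\Phi\rho\ge(\beta c-2\eta)\gamma\ge\eta\gamma .
\end{equation}

{\em Proof of (a).} If $\varepsilon=0$, then all $N_i$ vanish, because $T$ is invertible. Hence $\Phi=\id_r\otimes\Lambda$ for a channel $\Lambda$. The equality $\Phi\sigma=\sigma'$ gives $\Lambda\tau=\tau'$. The diagonal blocks of $\Phi\rho=\rho'$ then give $\Lambda\delta_j=\delta_j'$. The converse is immediate.

{\em Proof of (b).} Put $\Lambda y=\Tr_{\C^r}\Phi(\sigma_0\otimes y)$ and $\Lambda_0y=\sum_iF_iyF_i^*$. Then $\Lambda$ is a channel with $\Lambda\tau=\tau'$. The matrices $(1\otimes F_i)T$ and $N_iT$ are orthogonal, so
$$\sum_i\|(1\otimes F_i)T\|_2^2\le\sum_i\|K_iT\|_2^2=r .$$
For any $a=TYT$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{near}
\|\Phi a-(\id_r\otimes\Lambda_0)a\|_1=\Big\|\sum_i \big(N_iaK_i^*+(1\otimes F_i)aN_i^*\big)\Big\|_1\le2\|Y\|\sqrt{r\gamma}.
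\end{equation}
Let $y_j=(\rho_0)_{jj}\tau+\eta\delta_j$ and $y_j'$ be the diagonal blocks of $\rho$ and $\rho'$. Apply (\ref{near}) to $a=\rho$ and to $a=\sigma_0\otimes y_j$. In both cases $\|Y\|\le2$. We obtain
$$\|\Lambda_0y_j-y_j'\|_1\le\varepsilon+4\sqrt{r\gamma},\qquad \|\Lambda y_j-\Lambda_0y_j\|_1\le4\sqrt{r\gamma}.$$
By (\ref{key}), $\eta\|\Lambda\delta_j-\delta_j'\|_1\le\varepsilon+8\sqrt{r\varepsilon/\eta}$. Since $\varepsilon\le2$, this proves (\ref{robust}).
\end{proof}

\begin{corollary}\label{Cor:universal}
(i) To every family of states $(\omega_1,\dots,\omega_r)$ there corresponds one pair of states, such that a channel sends one family to another if and only if a channel sends the first pair to the second.

(ii) For every positive state $\tau$ on $\C^m$, $m\ge2$, there are positive states $\rho$ and $\sigma=\sigma_0\otimes\tau$ on $\C^{m^2-1}\otimes\C^m$ with the following property. For every channel $\Lambda$ with $\Lambda\tau=\tau$, the only channel that preserves $\sigma$ and sends $\rho$ to $(\id\otimes\Lambda)\rho$ is $\id\otimes\Lambda$.
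\end{corollary}

\begin{proof}
(i) Restrict the family to the support of $\tau=\frac1r\sum_j\omega_j$ and encode $\delta_j=(\omega_j-\tau)/r$. (ii) Encode an admissible basis of the traceless Hermitian matrices.
\end{proof}

\section{Non-equivalence of the entropies and the order of channels}

The encoding theorem allows us to look for counterexamples among families of matrices, where there is much more room. We use pairs of unitary matrices. Let $\mathbb{F}_2$ be the free group with generators $g_1,g_2$, and let $\Gamma=\{g_1^{\pm1},g_2^{\pm1}\}$. A bar denotes entrywise complex conjugation.

\begin{lemma}\label{Lem:free}
Let $N\ge1$ and $0<t<1$. There is a sequence of finite-dimensional unitary representations $U_l$ of $\mathbb{F}_2$, with $\Tr U_l(g)=0$ for $g\in\Gamma$, such that for all $l\ne l'$ the representations $U=U_l\otimes1$ and $U'=1\otimes U_{l'}$ on the tensor product of the two spaces satisfy:
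\begin{enumerate}
\item[(i)] $\big\|\sum_{g\in\Gamma}U'(g)\otimes\overline{U(g)}\big\|\le 7/2$;
\item[(ii)] there is a unital, trace-preserving, $N$-positive map $\Theta$ with $\Theta\, U(g)=t^2U'(g)$ for all $g\in\Gamma$.
\end{enumerate}
\end{lemma}

The proof and its sources are given in Appendix~B. The dimensions in this lemma are not bounded. It is therefore essential that the constant in (\ref{robust}) does not depend on them.

\begin{theorem}\label{Th:incomplete}
There is an absolute constant $\varepsilon_0>0$ with the following property. For every $k\ge1$ and every finite list of divergences $H_1,\dots,H_q$ there are positive states $\sigma,\rho,\rho'$ of one finite system, with $\rho$ and $\rho'$ between $\frac12\sigma$ and $2\sigma$, such that:
\begin{enumerate}
\item[(a)] a $k$-positive trace-preserving map preserves $\sigma$ and sends $\rho$ to $\rho'$, so that $H(\rho'\|\sigma)\le H(\rho\|\sigma)$ for every $k$-monotonic $H$;
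\item[(b)] $H_i(\rho'\|\sigma)\le H_i(\rho\|\sigma)$ for $i=1,\dots,q$;
\item[(c)] for every channel $\Phi$ with $\Phi\sigma=\sigma$ and every state of the form $\rho_s=\rho+s(\rho'-\rho)$, $s\in\mathbb{R}$,
\begin{equation}\label{gap}
\boxed{\|\Phi\rho-\rho_s\|_1\ge\varepsilon_0s^2 .}
\end{equation}
\end{enumerate}
In particular, $\|\Phi\rho-\rho'\|_1\ge\varepsilon_0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{Th:encoding} with $r=4$, and Lemma~\ref{Lem:free} with $N=4k$ and $t=0.99$. For $l\ne l'$, let $U,U'$ be the representations of the lemma, acting on $\C^m$. Let $h_1,\dots,h_4$ be the Hermitian real and imaginary parts of $U(g_1)$ and $U(g_2)$. Define $h_j'$ in the same way from $U'$. These matrices are traceless contractions, and
$$\sum_jh_j^2=\sum_j(h_j')^2=2,\qquad \sum_jh_j'\otimes\bar h_j=\frac12\sum_{g\in\Gamma}U'(g)\otimes\overline{U(g)} .$$
The last identity also holds without primes. Therefore
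\begin{equation}\label{norms}
\Big\|\sum_jh_j'\otimes\bar h_j\Big\|\le\frac74,\qquad \Big\|\sum_jh_j\otimes\bar h_j\Big\|\le2 .
\end{equation}
On $\C^2\otimes\C^m$ take the admissible data
$$\tau=\tau'=\frac{1}{2m},\qquad \delta_j=\frac{\kb00\otimes h_j}{2m},\qquad \delta_j'=t^2\,\frac{\kb11\otimes h_j'}{2m}.$$
Let $(\rho,\sigma)$ and $(\rho',\sigma)$ be their codes.

(a) Write $y_{00},y_{11}$ for the diagonal blocks of a matrix $y$ on $\C^2\otimes\C^m$. The map
$$y\mapsto\kb11\otimes\Theta y_{00}+\kb00\otimes y_{11}$$
is unital, trace-preserving and $4k$-positive, and it sends $\delta_j$ to $\delta_j'$. Its tensor product with $\id_4$ is the required map.

(c) Let $\Lambda$ be any channel on $\C^2\otimes\C^m$. Let $J$ be the Choi state of the channel $y\mapsto\Lambda(\kb00\otimes y)$. For Hermitian matrices $w_j$,
\begin{equation}\label{choi}
\sum_j\Tr w_j\Lambda\delta_j=\frac12\Tr\Big(J\sum_jw_j\otimes\bar h_j\Big)\le\frac12\Big\|\sum_jw_j\otimes\bar h_j\Big\| .
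\end{equation}
The state $\rho_s$ encodes $\delta_j^s=(1-s)\delta_j+s\delta_j'$.

For $s\ge0$ take $w_j=\frac78\kb00\otimes h_j+\kb11\otimes h_j'$. By (\ref{norms}), the right side of (\ref{choi}) is at most $7/8$, whereas
$$\sum_j\Tr w_j\delta_j^s=\tfrac78+s\big(t^2-\tfrac78\big)\ge\tfrac78+\tfrac{s}{10}.$$
For $s<0$ take $w_j=\kb00\otimes h_j$. The right side of (\ref{choi}) is then at most $1$, whereas $\sum_j\Tr w_j\delta_j^s=1+|s|$.

In both cases $\|w_j\|\le1$, so $\max_j\|\Lambda\delta_j-\delta_j^s\|_1\ge|s|/40$. Now (\ref{robust}) gives (\ref{gap}) with $\varepsilon_0=(40C)^{-2}$.

(b) Statements (a) and (c) hold for all $l\ne l'$, and it remains to choose these indices. Let $(\rho^{(l)},\sigma^{(l)})$ be the pair constructed like $(\rho,\sigma)$, with $U_l$ in place of $U$. For a divergence $H$ put
$$e_l=H(\rho^{(l)}\|\sigma^{(l)})-H(\rho_0\|\sigma_0).$$
The partial trace shows that $e_l\ge0$. The sequence $e_l$ is also bounded. Indeed, any pair with $\frac12\sigma\le\rho\le2\sigma$ is the image of the classical pair $(\frac13,\frac23)$, $(\frac23,\frac13)$ under the channel that prepares the states $2\sigma-\rho$ and $2\rho-\sigma$.

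A divergence is invariant under unitary conjugations and under adjoining a uniform tensor factor, because channels can reverse these operations. Hence $H(\rho\|\sigma)=H(\rho_0\|\sigma_0)+e_l$. Moreover,
$$\rho'=t^2\rho''+(1-t^2)\,\rho_0\otimes\tau ,$$
where $(\rho'',\sigma)$ is obtained from $(\rho^{(l')},\sigma^{(l')})$ by such operations. By convexity,
$$H(\rho'\|\sigma)\le H(\rho_0\|\sigma_0)+t^2e_{l'} .$$
Pass to a subsequence along which, for each of $H_1,\dots,H_q$, the numbers $e_l$ are either non-increasing or converge to a positive limit. Two consecutive indices $l<l'$ far along this subsequence satisfy $t^2e_{l'}\le e_l$ for the whole list.
\end{proof}

The straight line $L$ through $\rho$ and $\rho'$ is defined by linear moment conditions. It gives a Maxallent problem with a solution that the selected entropies do not single out.

\begin{corollary}
In Theorem~\ref{Th:incomplete}, the state $\rho$ is a minimum of the Markov order on $L$, and it is the unique minimizer on $L$ of a divergence. It is not the unique minimizer on $L$ of any $k$-monotonic function, of any $H_i$, or of any non-decreasing function of these.
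\end{corollary}

\begin{proof}
By (\ref{gap}), no other state of $L$ is attainable from $\rho$, and the divergence (\ref{deficiency}) vanishes on $L$ only at $\rho$. By (a) and (b), each of the other functions is no larger at $\rho'$ than at $\rho$.
\end{proof}

\section{Cones of velocities and detailed balance}

Put $\hat a=\sigma^{-1/4}a\,\sigma^{-1/4}$ and $S=\hat\sigma=\sigma^{1/2}$. In these coordinates a symmetric generator is self-adjoint for the Hilbert--Schmidt product. Average (\ref{GKSL}) with its adjoint and split the transformed jump operators into Hermitian parts. This gives the known description \cite{FU}: the symmetric generators are exactly the sums of the generators $\cL_K$, $K=K^*$, defined by
\begin{equation}\label{elementary}
\boxed{\widehat{\cL_Ka}=K\hat aK+G\hat a+\hat aG,\qquad GS+SG=-KSK .}
\end{equation}
The jump operator of $\cL_K$ is $\sigma^{1/4}K\sigma^{-1/4}$. Adding a real scalar to $K$ does not change $\cL_K$.

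\begin{theorem}\label{Th:cones}
Let $\sigma$ be a positive state on $\C^d$, $d\ge2$. The equality $\mathbf{Q}^{\rm db}(\rho,\sigma)=\mathbf{Q}(\rho,\sigma)$ holds for all positive states $\rho$ if and only if $d=2$ or $\sigma=1/d$. In all other cases it fails at some states arbitrarily close to $\sigma$.
\end{theorem}

\begin{proof}
{\em The uniform equilibrium.} Suppose that $X=X^*$ and $\Tr X\cL\rho\le0$ for all $\cL$ with detailed balance. All Hamiltonians are allowed, so $[X,\rho]=0$. In a common eigenbasis, the generators $\Ad W-\id$, with $W$ a transposition, give $(x_i-x_j)(p_i-p_j)\ge0$ for the eigenvalues of $X$ and $\rho$. A unital channel acts on the diagonal by a doubly stochastic matrix. Birkhoff's theorem and the rearrangement inequality give $\Tr X\Phi\rho\le\Tr X\rho$. Hence $\Tr X\cL\rho\le0$ for all generators (\ref{GKSL}). The two closed convex cones have the same dual cone, so they coincide.

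{\em The qubit.} Let $\rho\ne\sigma$. Let $\lambda_-<\lambda_+$ and the unit vectors $b_\pm$ solve $(\hat\rho-\lambda_\pm S)b_\pm=0$. Channels that preserve $\sigma$ preserve the inequalities $\lambda_-\sigma\le\rho\le\lambda_+\sigma$. Thus $\mathbf{Q}$ lies in the cone $\{\dot\lambda_+\le0,\ \dot\lambda_-\ge0\}$. For the generator $\cL_K$,
$$\langle b_\pm,Sb_\pm\rangle\,\dot\lambda_\pm=\langle Kb_\pm,(\hat\rho-\lambda_\pm S)Kb_\pm\rangle .$$

If $[\rho,\sigma]\ne0$, then $b_+$ and $b_-$ are not orthogonal. The choice $K=\kb{b_-}{b_-}$ gives $\dot\lambda_-=0$ and $\dot\lambda_+<0$. The choice $K=\kb{b_+}{b_+}$ gives $\dot\lambda_+=0$ and $\dot\lambda_->0$. The space of velocities is three-dimensional, so these two velocities and the rotations $\pm i[\sigma,\rho]$ generate the whole cone.

If $[\rho,\sigma]=0$, write $\hat\rho={\rm diag}(a_1,a_2)$ and $S={\rm diag}(s_1,s_2)$, with $\alpha=a_1s_2-a_2s_1\ne0$. Take $K_{11}=u$, $K_{12}=w$, $K_{22}=0$. The entries $11$ and $12$ of $\widehat{\cL_K\rho}$ are $-|w|^2\alpha/s_1$ and $uw\alpha/(s_1+s_2)$. These velocities are dense in the half-space $\dot\lambda_+\le0$.

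{\em All other cases.} Choose two unit eigenvectors of $S$ with eigenvalues $s_1<s_2$. They span a plane $E$ with orthogonal projector $\Pi$. Let $z\perp E$ be a third unit eigenvector. In the coordinates of $E$, for $0<\theta<\pi/2$, put
$$v=(\cos\theta,\sin\theta),\quad y=(-\sin\theta,\cos\theta),\quad x=(s_1\sin\theta,\,s_2\cos\theta),\quad b=(s_2\cos\theta,\,-s_1\sin\theta).$$
Choose $\theta$ so that $\kappa=\langle x,y\rangle=s_2\cos^2\theta-s_1\sin^2\theta$ is positive and small. Define
$$\Delta=(s_2-s_1)\kb xx-\kappa\,\Pi\sigma .$$
Direct calculation gives $\langle v,\Delta y\rangle=0$. For small $\kappa$ we therefore have $\Delta=\mu\kb vv-\nu\kb yy$ with $\mu,\nu>0$. The matrix $\Delta+\kappa\sigma$ is positive semidefinite with kernel $\C b$.

Take $\rho$ proportional to $\sigma+\epsilon\Delta$, with small $\epsilon>0$. Its velocities are positive multiples of $\cL\Delta$. Put $X=\kb vv-\kb bb$. For every generator (\ref{GKSL}),
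\begin{equation}\label{squares}
-\Tr X\cL\Delta=\sum_a\Big(\mu\|(1-\kb vv)L_av\|^2+\nu|\langle v,L_ay\rangle|^2+\langle L_a^*b,(\Delta+\kappa\sigma)L_a^*b\rangle\Big).
\end{equation}

Suppose that (\ref{squares}) vanishes for $\cL_K$, and let $L_1$ be its jump operator. Then $L_1v\in\C v$ and $L_1^*b\in\C b$. So $\sigma^{-1/4}v$ and $\sigma^{1/4}b$ are eigenvectors of $K$. They span $E$, as the signs of their coordinates show. Hence $K$ and $L_1$ commute with $\Pi$. The condition $\langle v,L_1y\rangle=0$ now gives $L_1^*v\in\C v$, so $\sigma^{1/4}v$ is an eigenvector of $K$ too. The vectors $\sigma^{\pm1/4}v$ are independent and not orthogonal. Therefore $K$ is scalar on $E$.

Let $\mathcal N$ be the real space of Hermitian matrices that commute with $\Pi$ and are scalar on $E$. By (\ref{elementary}), the block $\Pi(\cL_K\Delta)\Pi$ depends only on $K$ modulo $\mathcal N$. We have just shown that the quadratic form $-\Tr X\cL_K\Delta$ is positive definite on this quotient. Hence there is a constant $M$ such that
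\begin{equation}\label{witness}
\boxed{|\Tr\Pi\,\cL\Delta|\le-M\Tr X\cL\Delta}
\end{equation}
for all $\cL=\cL_K$. Hamiltonians that commute with $\sigma$ contribute zero to both traces. So (\ref{witness}) holds on the whole closed cone $\mathbf{Q}^{\rm db}$.

Now take the two jump operators
$$L_1=\kb zy,\qquad L_2=\langle z,\sigma z\rangle^{-1/2}\kb xz .$$
Since $\|x\|^2=\langle y,\sigma y\rangle$, the sum in (\ref{GKSL}) sends $\sigma$ to $\kb xx-\frac12\{\kb yy,\sigma\}$. This matrix is supported on $E$ and has zero diagonal. Because $s_1\ne s_2$, a Hamiltonian $B$ on $E$ cancels it. We obtain a generator with $\cL\sigma=0$. All terms of (\ref{squares}) vanish for it, but $\Tr\Pi\,\cL\Delta=\nu>0$. This velocity violates (\ref{witness}).
\end{proof}

Thus one velocity at one state can reveal a violation of detailed balance, already for three levels. By the second decomposition theorem, this never happens for classical Markov chains with a given equilibrium.

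\section{Example: the cycle of three states}

A difference between two cones at one point need not survive the closure in the definition of the orders. The encoding theorem separates the orders themselves. We apply it to the simplest irreversible process, the cycle $1\to2\to3\to1$.

Take $\rho,\sigma$ from Corollary~\ref{Cor:universal}(ii) with $m=3$ and $\tau=1/3$. The dimension is $24$. Let $W$ be the identity on $\C^8$ tensored with the cyclic shift of $\C^3$, and put $\cL=\Ad W-\id$.

\begin{proposition}\label{Prop:cycle}
(a) For all sufficiently small $t>0$, the state $\rho'=e^{t\cL}\rho$ satisfies $\rho\succ_\sigma\rho'$ but not $\rho\succ_\sigma^{\rm db}\rho'$.

(b) For $0<s<1$, the state $\rho'=\rho+s\cL\rho$ is the image of $\rho$ under a channel that preserves $\sigma$, but $\rho\succ_\sigma\rho'$ fails.
\end{proposition}

\begin{proof}
By Corollary~\ref{Cor:universal}(ii), the only possible channels are $e^{t\cL}$ and $\id+s\cL$. We must show that they are not limits of the relevant products. Determinants are taken on the real space of Hermitian matrices. Norms refer to the scalar product that defines symmetry.

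(a) By the Trotter formula, it suffices to consider products of maps $e^{\mathcal S}$, with $\mathcal S$ symmetric, and of orthogonal maps $\Ad u$ with $[u,\sigma]=0$. Move the latter to the left. The product becomes $\Phi=\Ad u\prod_ie^{\mathcal S_i}$ with symmetric generators $\mathcal S_i$. They generate bounded semigroups, so $\mathcal S_i\le0$. Hence $\sum_i\|\mathcal S_i\|\le\vartheta$, where $\vartheta=-\ln\det\Phi$. It follows that
$$\|\Phi-\Ad u\,(\id+\mathcal S)\|\le e^\vartheta-1-\vartheta$$
for a self-adjoint $\mathcal S$ with $\|\mathcal S\|\le\vartheta$. By compactness, this property passes to limits with non-zero determinant.

Suppose that $e^{t\cL}$ is such a limit for a sequence $t\to0$. Then $\vartheta=O(t)$, and so $\Ad u=\id+O(t)$. Consequently $t\cL=-i[B,\cdot]+\mathcal S+O(t^2)$ with $[B,\sigma]=0$. In the limit, the antisymmetric part $\frac12(\Ad W-\Ad W^*)$ of $\cL$ is a commutator. This is impossible. For the projectors $E_j=1\otimes\kb jj$ we always have $\Tr E_2[B,E_1]=0$, whereas $\Tr E_2(WE_1W^*-W^*E_1W)=8$.

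(b) The Kraus operators of $\Phi=\id+s\cL$ span the plane $\mathcal K={\rm span}\{1,W\}$, and $|\det\Phi|<1$. Suppose that $\Phi$ is a limit of Markov evolutions. Cut each of them at the moment when the determinant reaches a fixed value strictly between $|\det\Phi|$ and $1$. In the limit, $\Phi=\Phi_2\Phi_1$ for two channels with $|\det\Phi_i|<1$. Neither is unitary, so their Kraus spaces $\mathcal K_1,\mathcal K_2$ have dimension at least two.

The products $k_2k_1$, $k_i\in\mathcal K_i$, lie in $\mathcal K$ and span it. The determinant on $\mathcal K$ is a product of non-zero linear forms, and none of them vanishes on all these products. Hence some product $p=k_2k_1$ is invertible. Counting dimensions gives $\mathcal K_2k_1=k_2\mathcal K_1=\mathcal K$, and so $\mathcal Kp^{-1}\mathcal K\subset\mathcal K$. But the left side contains the three independent matrices $p^{-1}$, $p^{-1}W$ and $p^{-1}W^2$. This is a contradiction.
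\end{proof}

The use of determinants and indivisible channels follows Wolf and Cirac \cite{WC}. The encoding theorem turns these obstructions for channels into obstructions for one transition.

\section{Conclusion}

We have compared four relations between states with a common equilibrium $\sigma$:
\begin{enumerate}
\item attainability by Markov processes with detailed balance;
\item attainability by general Markov processes;
\item attainability by a channel or, equivalently, the non-increase of all divergences;
\item attainability by a $k$-positive trace-preserving map, which for $k\ge2$ implies the non-increase of all entropies of Appendix~A.
\end{enumerate}
They satisfy
$$(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4).$$
Near a positive non-equilibrium classical distribution, the four relations coincide \cite{Gorban}. In quantum theory, each converse fails in every neighbourhood of a suitable positive non-equilibrium state (Proposition~\ref{Prop:cycle} and Theorem~\ref{Th:incomplete}). The last gap does not tend to zero as $k$ grows, and no finite list of further divergences closes it.

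The Maxallent principle keeps its meaning if ``all entropies'' means all divergences. By Theorem~\ref{Th:encoding}, however, any complete family of entropies for a state and its equilibrium also solves the comparison problem for arbitrary finite quantum experiments.

Several questions remain. Our constant $\varepsilon_0$ is small, and we have no bound on the dimension in Theorem~\ref{Th:incomplete}. Theorem~\ref{Th:cones} concerns cones, and we have not shown that the two Markov orders differ for every equilibrium for which the cones do. These orders are also defined without auxiliary systems. It is open whether KMS detailed balance remains a restriction when arbitrarily large auxiliary systems in equilibrium are allowed. By (\ref{robust}), this question has the same answer for single transitions as for whole channels.

\section*{Appendix A. The standard quantum entropies}

The following functions are 2-monotonic, and hence $k$-monotonic for every $k\ge2$.

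\begin{enumerate}
\item The quantities $\Tr(\rho-\lambda\sigma)_+$ of the Alberti--Uhlmann criterion, and all classical $f$-divergences maximized over measurements. Positivity suffices here, because the adjoint of a positive trace-preserving map sends measurements to measurements.
\item The relative entropy $\Tr\rho(\ln\rho-\ln\sigma)$. Positivity suffices here too \cite{MHR}.
\item The Petz $f$-divergences with operator convex $f$ \cite{PetzQuasi,HM}.
\item The maximal $f$-divergences $\Tr\sigma f(\sigma^{-1/2}\rho\,\sigma^{-1/2})$ with operator convex $f$ \cite{HM}. They include the Belavkin--Staszewski entropy.
\item The $\alpha$-$z$ R\'enyi divergences, including the sandwiched ones, in the range of parameters where they are monotonic under channels \cite{HJ}.
\item The quadratic divergences defined by the monotonic metrics \cite{PetzMetric}. Their monotonicity uses only the Schwarz inequality for the adjoint map.
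\end{enumerate}

Exchange of the arguments, non-negative mixtures, suprema and increasing changes of scale all preserve $k$-monotonicity.

\section*{Appendix B. The $N$-positive maps from the free group}

Let $\lambda$ be the left regular representation of $\mathbb{F}_2$, and let $|w|$ be the word length. We use the following published facts.

\begin{itemize}
\item[(F1)] There are finite-dimensional unitary representations $U_l$ such that
$$\Big\|\sum_wa_w\otimes U_l(w)\Big\|\to\Big\|\sum_wa_w\otimes\lambda(w)\Big\|$$
for every finitely supported family of matrices $a_w$ \cite{HT}. (The matrix case follows from the scalar one, because an injective $*$-homomorphism is completely isometric.)
\item[(F2)] For every unitary representation $\pi$, the product $\pi\otimes\lambda$ is a multiple of $\lambda$ (Fell's absorption principle \cite{BO}). Moreover, $\|\sum_{g\in\Gamma}\lambda(g)\|=2\sqrt3$ \cite{Kesten}.
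\item[(F3)] The function $w\mapsto t^{|w|}$ is positive definite for $0<t<1$. If $f$ is supported on the words of length $n$, then $\|\sum_wf(w)\lambda(w)\|\le(n+1)\|f\|_{\ell^2}$ \cite{Haagerup}.
\end{itemize}

The selection of representations in part (i) is the device of Junge and Pisier \cite{JP}, in the form used in \cite{HT}. Part (ii) is a matrix version of the $N$-positive approximations of De Canni\`ere and Haagerup \cite{DCH}.

\begin{proof}[Proof of Lemma~\ref{Lem:free}]
Choose $R\ge1$ with
\begin{equation}\label{tail}
N^2\sum_{n>R}(n+1)^2t^n<1-t .
\end{equation}
The free group is residually finite. So it has a finite quotient in which no word of length between $1$ and $R+1$ is trivial. Tensor the representations of (F1) with the regular representation of this quotient. By (F2), property (F1) is preserved, and now
\begin{equation}\label{traces}
\Tr U_l(w)=0\qquad(1\le|w|\le R+1).
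\end{equation}

(i) For fixed $l$ and $l'\to\infty$, the norm in (i) tends to $2\sqrt3<7/2$, by (F1) and (F2). This norm is symmetric in $l$ and $l'$. We may therefore select a subsequence for which (i) always holds.

(ii) Let $U,U'$ act on $\C^m$, and let ${\rm tr}=\frac1m\Tr$. Define
\begin{equation}\label{Theta}
\boxed{\Theta y=(1-t)\,{\rm tr}(y)\,1+t\sum_{|w|\le R}t^{|w|}\,{\rm tr}\big(U(w)^*y\big)\,U'(w).}
\end{equation}
This map preserves Hermiticity. By (\ref{traces}), it is unital and trace-preserving, and it sends $U(g)$ to $t^2U'(g)$ for $g\in\Gamma$. We prove that it is $N$-positive when both $l$ and $l'$ are large.

We must show that
$$\sum_{i,j=1}^N\langle\zeta_i,\Theta(\kb{\xi_i}{\xi_j})\zeta_j\rangle\ge0$$
for all vectors $\xi_i,\zeta_i$. This expression depends only on $\sum_i\bar\xi_i\otimes\zeta_i$. The dimensions tend to infinity by (F1). So we may assume that $m\ge N$, that the $\xi_i$ are orthonormal, and that $\sum_i\|\zeta_i\|^2=1$. Introduce the $N\times N$ matrices
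$$a(w)_{ij}=\langle\xi_i,U(w)\xi_j\rangle,\qquad b(w)_{ij}=\langle\zeta_i,U'(w)\zeta_j\rangle .$$
After multiplication by $m$, the required inequality reads
\begin{equation}\label{need}
1-t+t\sum_{|w|\le R}t^{|w|}\Tr a(w)^*b(w)\ge0 .
\end{equation}

Suppose that (\ref{need}) fails along a sequence with $l,l'\to\infty$. Pass to pointwise limits, again denoted by $a$ and $b$. They are positive definite matrix functions on $\mathbb{F}_2$, and the left side of (\ref{need}) is at most zero for them. By (F1),
$$\Big|\sum_wf(w)a(w)_{ij}\Big|\le\Big\|\sum_wf(w)\lambda(w)\Big\|$$
for all finitely supported $f$, and the same holds for $b$. With (F3) this gives
\begin{equation}\label{decay}
\sum_{|w|=n}|a(w)_{ij}|^2\le(n+1)^2,\qquad \sum_{|w|=n}|b(w)_{ij}|^2\le(n+1)^2 .
\end{equation}

Consider the series
$$\mathbf a=\sum_wt^{|w|/2}a(w)\otimes\lambda(w),\qquad \mathbf b=\sum_wt^{|w|/2}b(w)\otimes\lambda(w),$$
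summed by word length. By (F3) and (\ref{decay}), they converge in norm. Their sums are positive operators, because their coefficients are products of positive definite functions. The canonical trace of a product of two positive operators is non-negative. Therefore
$$\sum_wt^{|w|}\Tr a(w)^*b(w)\ge0 .$$
By (\ref{decay}) and (\ref{tail}), the words of length greater than $R$ contribute less than $1-t$ in absolute value. So the left side of (\ref{need}) is strictly positive for the limits $a,b$, a contradiction. It remains to discard finitely many $U_l$.
\end{proof}

\end{document}
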